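# JOHN'S MULTIPLIER RULE BY MINIMIZING A QUADRATIC FUNCTION

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the multiplier rule of F. John.¹⁾ The rule concerns a minimum of a continuously differentiable function of $n$ variables, at an interior point of its domain, under inequalities depending on a parameter in a compact metric space. It will be proved under John's hypotheses and with his full conclusion, including the statement that at most $n$ of the inequalities are needed.

The customary proof linearizes the problem and then calls on the theory of convex sets, first to obtain multipliers and again to reduce their number to $n$. We keep the linearization and replace all the rest by the minimization of one function, quadratic in the multipliers. No separation theorem, convex hull or elimination of superfluous multipliers occurs. We use only the mean value theorem, the basic properties of compact sets, and the solvability of $n$ independent linear equations in $n$ unknowns. As an application, the same argument yields the theorem on convex hulls that John had to quote, together with its extension by Bárány.

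---

1) F. John: "Extremum problems with inequalities as subsidiary conditions," Studies and Essays Presented to R. Courant on his 60th Birthday (1948), pp. 187–204, Theorem I.

## 1. Existence of multipliers at a minimum.

Let $R$ be a subset of euclidean space $E_n$, $n\ge 1$, and let $S$ be a compact metric space. Real functions $F(x)$ and $G(x,y)$ are given for $x\in R$, $y\in S$. These functions and their gradients $\nabla F$, $\nabla G$ with respect to $x$ are assumed continuous on $R\times S$. A point $x\in R$ is called *admissible* if

$$G(x,y)\ge 0\qquad\text{for all } y\in S. \tag{1}$$

**Theorem I.**

*Let $x^0$ be an admissible interior point of $R$, with $F(x)\ge F(x^0)$ for all admissible $x$ near $x^0$. Then there are points $y^1,\dots,y^s$ of $S$ and numbers $\lambda_0,\dots,\lambda_s$, not all zero, such that*

$$G(x^0,y^r)=0\qquad (r=1,\dots,s), \tag{2a}$$

$$\lambda_0\ge 0,\qquad \lambda_1>0,\ \dots,\ \lambda_s>0, \tag{2b}$$

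$$0\le s\le n, \tag{2c}$$

$$\lambda_0\nabla F(x^0)-\sum_{r=1}^s\lambda_r\nabla G(x^0,y^r)=0. \tag{2d}$$

**Proof:**

Put $q=-\nabla F(x^0)$. Let $K$ be the compact set consisting of $q$ and all vectors $\nabla G(x^0,y)$ for which $G(x^0,y)=0$. We begin with the familiar fact²⁾ that no vector $z$ satisfies

$$p\cdot z>0\qquad\text{for all } p\in K. \tag{3}$$

Indeed, if $q\cdot z>0$, then $F(x^0+z/k)<F(x^0)$ for large integers $k$, so that $x^0+z/k$ is not admissible. Choose $y_k$ with $G(x^0+z/k,y_k)<0\le G(x^0,y_k)$. By the mean value theorem, $\nabla G(\xi_k,y_k)\cdot z<0$ for some $\xi_k$ between $x^0$ and $x^0+z/k$. A limit point $y$ of the $y_k$ then has $G(x^0,y)=0$ and $\nabla G(x^0,y)\cdot z\le 0$, so (3) fails.

It suffices to find a relation

$$\lambda_0q+\sum_{r=1}^n\lambda_rp_r=0,\qquad p_r\in K,\quad \lambda_0,\dots,\lambda_n\ge 0\ \text{ and not all zero}. \tag{4}$$

Collecting the terms with equal vectors and omitting those of the sum with zero coefficient then gives (2a–d). We suppose that there is no relation (4), and construct a solution of (3).

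The quotient

$$\Big|\lambda_0q+\sum_{r=1}^n\lambda_rp_r\Big|^2\ \Big/\ \sum_{r=1}^n(\lambda_0+\lambda_r)^2$$

is then continuous and positive on the compact set where all $p_r\in K$, all $\lambda_r\ge0$, and $\lambda_0+\dots+\lambda_n=1$. Call its minimum $2\varepsilon$. By homogeneity the quotient is also at least $2\varepsilon$ when $\lambda_0=1$ and $\lambda_1,\dots,\lambda_n\ge 0$ are arbitrary. Hence the function

$$f=|z|^2-\varepsilon\sum_{r=1}^n(1+\lambda_r)^2,\qquad\text{where}\quad z=q+\sum_{r=1}^n\lambda_rp_r, \tag{5}$$

satisfies $f\ge\varepsilon\sum(1+\lambda_r)^2$ for $\lambda_r\ge0$, $p_r\in K$. It therefore attains a positive minimum over these $\lambda_r$ and $p_r$. Fix a point where it does so.

*At this point some $\lambda_r$ is zero.* Otherwise, with the $p_r$ held fixed, $f$ would have a local minimum as a function of $(\lambda_1,\dots,\lambda_n)\in E_n$. A local minimum of a polynomial of degree at most two is a global one, so $f$ would be positive on all of $E_n$. But if the $p_r$ are linearly independent, we can solve $z=0$, and there $f\le 0$. If they are dependent, $z$ is constant along a line in $E_n$, and along it $f\to-\infty$.

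Now replace the pair $(0,p_r)$ belonging to this index by $(t,p)$, with any $t>0$ and any $p\in K$. The resulting change in $f$ is

$$2t\,(p\cdot z-\varepsilon)+t^2\,(|p|^2-\varepsilon), \tag{6}$$

and it cannot be negative. Dividing by $t$ and letting $t\to0$, we obtain $p\cdot z\ge\varepsilon$ for every $p\in K$. Thus $z$ satisfies (3), and this contradiction proves the theorem.

---

2) This is the first half of John's proof. The sequential form used here is also standard in differentiating a maximum over a compact set; compare J. M. Danskin: "The theory of max-min, with applications," SIAM J. Appl. Math., vol. 14 (1966), pp. 641–664. Nothing in this step is claimed as new.

## 2. Role of the subtracted term. Relation to earlier proofs.

Once (3) is known to have no solution, the usual route to Theorem I needs four further facts:³⁾

(a) Carathéodory's theorem, commonly proved by eliminating one vector after another from a convex combination.

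(b) The compactness of the convex hull of $K$, deduced from (a).

(c) The strict separation of this hull from a point outside it.

(d) The refinement of (a) in which one vertex is prescribed. Without it one obtains $s\le n+1$ in place of (2c).

The proof in §1 neither quotes nor proves any of these along the way. It handles only $n$ vectors besides $q$ at any time, so the bound (2c) is present from the start. The set over which $f$ is minimized is a product of half-lines and compact sets, so no question of closedness arises.

The saving comes from the term subtracted in (5), whose two non-constant parts do different work. The part $-\varepsilon\sum\lambda_r^2$ excludes a minimum with all $\lambda_r>0$. This leaves a vacant place in which any vector of $K$ can be tried. The part $-2\varepsilon\sum\lambda_r$ makes the resulting inequality strict.

An example shows why the linear part is needed. Take $n=2$, $q=(1,0)$ and $K=\{(1,0),(0,1)\}$. For $0\le\varepsilon<1$, the function $|z|^2-\varepsilon\sum\lambda_r^2$ is least only when $\lambda_1=\lambda_2=0$. Then $z=q$, which is orthogonal to $(0,1)$ and does not satisfy (3).

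The closest earlier argument known to me is Bárány's, from which the idea of exchanging an unused vector is taken.⁴⁾ He chooses a simplex nearest to the origin and replaces a vertex that is not needed to represent its nearest point. That argument relies on Carathéodory's theorem, or on the geometry of the faces of a simplex, to supply such a vertex. For (2c) one must also arrange that the vertex is not $q$. In (5) the coefficient of $q$ is fixed, and the minimum itself supplies the vacancy.

Two other ingredients are familiar from elsewhere. A least-squares residual gives the separating direction in standard proofs of Farkas' lemma, and a small square is used to exclude interior extrema in the standard proof of the weak maximum principle. I have not seen the function (5), or its use to obtain the multipliers and their number together, in earlier work.

There are also several short proofs of multiplier rules for finitely many conditions, by penalty functions among other means.⁵⁾ They do not cover an infinite set $S$.

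---

3) John, loc. cit., refers for these facts to Dines, Stokes and Bonnesen–Fenchel. For later accounts of the subject see R. Hettich and K. O. Kortanek: "Semi-infinite programming: theory, methods, and applications," SIAM Review, vol. 35 (1993), pp. 380–429; M. López and G. Still: "Semi-infinite programming," European J. Oper. Res., vol. 180 (2007), pp. 491–518.

4) I. Bárány: "A generalization of Carathéodory's theorem," Discrete Math., vol. 40 (1982), pp. 141–152. A related exchange occurs in P. Wolfe: "Finding the nearest point in a polytope," Math. Programming, vol. 11 (1976), pp. 128–149. A different way of avoiding elimination in (a), by separation, induction and the Perron–Frobenius theorem, is given by M. Naszódi and A. Polyanskii: "Perron and Frobenius meet Carathéodory," arXiv:1901.00540.

5) E. J. McShane: "The Lagrange multiplier rule," Amer. Math. Monthly, vol. 80 (1973), pp. 922–925; Ş. İ. Birbil, J. B. G. Frenk and G. J. Still: "An elementary proof of the Fritz-John and Karush–Kuhn–Tucker conditions in nonlinear programming," European J. Oper. Res., vol. 180 (2007), pp. 479–484; J. Blot: "On the multiplier rules," arXiv:1409.2087; R. May: "A simple proof of the Karush-Kuhn-Tucker theorem with finite number of equality and inequality constraints," arXiv:2007.12483. These papers treat equations among the conditions as well, which neither Theorem I nor this note does.

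## 3. Application to simplices with a prescribed vertex.

The construction of $z$ in §1 does not require that $q$ belong to $K$, or that the vectors $p_r$ all range over the same set. It therefore also proves the following known result.⁶⁾

**Theorem II.**

*Let $K_1,\dots,K_n$ be subsets of $E_n$, each containing the origin in its convex hull, and let $q$ be any point of $E_n$. Then there are points $p_r\in K_r$ such that the origin lies in the convex hull of $q,p_1,\dots,p_n$.*

**Proof:**

The origin is a convex combination of finitely many points of each $K_r$, so we may take these sets finite. If the assertion is false, there is no relation of the form (4) with $p_r\in K_r$. Define $\varepsilon$ and minimize (5) as before, now letting $p_r$ range over $K_r$. Some $\lambda_r$ vanishes at the minimum, and (6) gives $p\cdot z\ge\varepsilon$ for all $p$ in the corresponding set $K_r$. This inequality extends to convex combinations of points of $K_r$, and so to $p=0$, which is absurd.

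For $K_1=\dots=K_n$ this is statement (d). The fact from which John obtained the bound $s\le n$ is thus a by-product of the present proof.

---

6) Bárány, loc. cit., note 4. Only the proof differs here.
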